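# DECISION PROCEDURES FOR INFINITE DECISION PROBLEMS UNDER COMPLETE IGNORANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Atkinson, Church and Harris [2], continuing work of Chernoff [5] and Milnor [12], proposed eight properties for a method of deciding when nothing is known about the state of Nature. They proved these properties consistent for problems with finitely many states and decisions. Most statistical problems have infinitely many states. Our object is to determine how much of the theory can be kept for such problems, by any procedure whatever.

We construct a procedure for all problems whose set of risk functions is weakly compact. It selects a single risk function and always has seven of the eight properties. The remaining one, admissibility, holds unless the problem contains the game of guessing an integer, a game in which no procedure has all eight. For dominated statistical experiments this leads to a complete classification.

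- If the densities are totally bounded in $L^1$, all eight properties can be had.
- If they are uniformly integrable but not totally bounded, the eight properties are inconsistent. A single-valued procedure with the other seven exists, and it is admissible up to a prescribed tolerance.
- If they are not uniformly integrable, no single-valued procedure is even symmetric in the states.

The construction rests on a geometric result, stated separately in the appendix. Every weakly compact convex set in a Banach space has a center which is preserved by affine isometries and depends continuously on the set. Thus, for groups of affine isometries, the fixed point of Ryll-Nardzewski [15] can be chosen canonically and continuously.

Earlier extensions of [2] are due to Efron [7] and Nordbrock [14], and are discussed in Section 3.

We now describe the problems precisely. Let $S$ be a nonempty set of states. Let $B(S)$ be the Banach space of bounded real functions on $S$, with the supremum norm and the pointwise order. Numbers are identified with constant functions. Unless qualified, *closed* and *compact* refer to the topology of pointwise convergence.

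A *problem* is a nonempty, bounded, closed, convex set $K\subset B(S)$. Its members are the risk functions of the available strategies. Every problem is compact. A bounded loss function $W(d,s)$ gives a problem, namely the closed convex hull of its rows.

A problem is *weakly compact* if it is compact in the weak topology of $B(S)$. The weak and pointwise topologies then agree on it. By theorems of Grothendieck [8] and Krein, the problem given by $W$ is weakly compact exactly when

$$\lim_i\lim_j W(d_i,s_j)=\lim_j\lim_i W(d_i,s_j)$$

whenever both sides exist.

Classical theorems on Banach spaces are quoted by name and may be found in [1] or [6]. We also need the following consequence of results of Lindenstrauss [10] and Troyanski [16].

**(D)** *If $U$ is a nonempty weakly compact convex subset of a Banach space and $\eta>0$, there are a continuous linear functional $\phi$ and a number $\beta>0$ such that the slice $\{u\in U:\phi(u)>\max_U\phi-\beta\}$ has diameter less than $\eta$.*

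**2. Classification of strategies and problems.** A point $w\in K$ is *admissible* if no other $y\in K$ satisfies $y\le w$. By compactness and Zorn's lemma, every point of $K$ lies above an admissible one. The point $w$ is *uniformly dominated* if $y\le w-\beta$ for some $y\in K$ and some $\beta>0$.

For $w\in K$ and $\eta>0$, put

$$w^\eta(s)=\min\{y(s):y\in K,\ y\le w+\eta\},\qquad g(w,\eta)=\|w-w^\eta\|.$$

Thus $g(w,\eta)$ is the most that can be gained in any state by giving up at most $\eta$ in every state. Call $w$ *firm* if $g(w,\eta)\to0$ as $\eta\to0$. Firm points are admissible. They correspond to the strictly minimal points of vector optimization [3]. Let $F(K)$ be their convex hull.

The lower envelope and the minimax regret of $K$ are

$$v(K)(s)=\min_{x\in K}x(s),\qquad z(K)=\min_{x\in K}\|x-v(K)\|.$$

For problems $K,L$ on the same states, let $\rho(K,L)$ be the least $\delta\ge0$ such that, for each $x$ in either set, there is a $y$ in the other with $y\le x+\delta$. The least value exists by compactness. The pseudometric $\rho$ is at most the Hausdorff distance. It vanishes when $K$ and $L$ have the same admissible points.

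Let $\chi(K)$ be the infimum of $\rho(K,\Pi)$ over the convex hulls $\Pi$ of finite subsets of $K$. Call $K$ *essentially finite* if $\chi(K)=0$. Every norm-compact problem is essentially finite. From the definitions,

$$\|v(K)-v(L)\|\le\rho(K,L),\quad |z(K)-z(L)|\le2\rho(K,L),\quad |\chi(K)-\chi(L)|\le2\rho(K,L).\tag{1}$$

Taking for $\Pi$ a single point of minimax regret shows that $\chi(K)\le z(K)$.

Finally, $K$ *contains a guessing game* if there are points $x,x_1,x_2,\dots$ of $K$, finitely supported priors $\xi_1,\xi_2,\dots$, and $\beta>0$, such that

$$\xi_j(x_i-x)+\beta\,1_{\{i=j\}}\to0\quad\text{as }\min(i,j)\to\infty .$$

Here $\xi(y)$ is the expectation of $y$ under $\xi$. In the limit, $x_i$ saves $\beta$ if Nature uses $\xi_i$, and saves nothing if Nature uses another $\xi_j$.

**3. Properties required of decision procedures.** A *procedure* on a class of problems assigns to each problem $K$ of the class a set $Q(K)$ of optimal risk functions. The following are the properties of [2], with the same numbering, written for arbitrary state spaces. Each is required whenever the problems it mentions belong to the class.

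*Property 1.* $Q(K)$ is a nonempty subset of $K$.

*Property 2.* If $\sigma:S'\to S$ is a bijection, then $Q(K\circ\sigma)=Q(K)\circ\sigma$.

*Property 3.* Every point of $Q(K)$ is admissible.

*Property 4.* $Q(K)$ is convex.

*Property 5.* $Q(\lambda K+a)=\lambda Q(K)+a$ for $\lambda>0$ and $a\in B(S)$.

*Property 6.* Call the function $x\mapsto x(s)$ on $K$ the *column* of $s$. If every column lies in the closed convex hull of the columns of a subset $S_0\subset S$, then $Q(K|S_0)=Q(K)|S_0$.

*Property 7.* If $K$ and $L$ have the same admissible points, then $Q(K)=Q(L)$.

*Property 8.* If $K_j\to K$ in Hausdorff distance and $x_j\in Q(K_j)$, then every norm limit point of $\{x_j\}$ belongs to $Q(K)$.

A procedure is *determinate* if $Q(K)$ is always a single point $q(K)$. The procedure of [2] is determinate on finite problems. Ours will be determinate and will have the following property, which implies Properties 7 and 8.

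*Property 8′.* If $\rho(K_j,K)\to0$, then $\|q(K_j)-q(K)\|\to0$.

Two classical difficulties with the principle of insufficient reason limit what can be achieved. The first is that there is no uniform distribution on the integers. For $S=\{1,2,\dots\}$ and $0\le\delta\le1$, let $G_\delta$ consist of the functions

$$j\mapsto-\pi_j-\delta\pi_1,\qquad \pi_j\ge0,\quad \sum_j\pi_j\le1 .$$

The problem $G_0$ is the game of guessing an integer. It is weakly compact, being the closed convex hull of the weakly null sequence $\{-e_i\}$, where $e_i$ is the $i$th unit vector.

The second difficulty is that a sure event can be divided into either two or three like parts. Let $S$ be the countable family of nonempty proper clopen subsets of the Cantor set. Let $H\subset[0,1]^S$ consist of the restrictions to $S$ of the finitely additive probabilities on the clopen sets.

THEOREM 1. (a) *No procedure on a class containing $G_0$ has Properties 1, 2, 3, 4 and 8.*

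(b) *A determinate procedure with Properties 1, 2 and 8, on a class containing every $G_\delta$, selects a uniformly dominated point in some $G_\delta$.*

(c) *No determinate procedure on a class containing $H$ has Properties 1 and 2.*

*The same holds if these problems are replaced by their images under $x\mapsto\frac12+\lambda x$, for a fixed $\lambda>0$.*

PROOF. (a) Take $-\pi\in Q(G_0)$ and average it over the permutations of the first $n$ states. By Properties 2 and 4, the average lies in $Q(G_0)$. Its norm is at most $\max(1/n,\sup_{j>n}\pi_j)$, which tends to zero. Property 8, applied to a constant sequence of problems, gives $0\in Q(G_0)$. But $0$ is inadmissible.

(b) By Property 2, $q(G_0)$ is constant, and so it is $0$. For $\delta>0$, symmetry in the states $2,3,\dots$ forces $\pi_j=0$ for $j\ge2$. Hence $q(G_\delta)=-\pi_1(e_1+\delta)$, which is uniformly dominated unless $\pi_1=1$. If $\pi_1=1$ for every $\delta>0$, Property 8 gives $q(G_0)=-e_1$, a contradiction.

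(c) The homeomorphisms of the Cantor set preserve $H$ and permute $S$ transitively. So $q(H)$ is a constant $t$, and additivity gives $2t=1=3t$.

None of these arguments is affected by the map $x\mapsto\frac12+\lambda x$. ∎

We next recall the *iterated minimax regret* procedure of [2], which is a modification of one of Milnor's. Fix a nonincreasing positive sequence $\epsilon_h\to0$. Put $Q_1=K$ and

$$v_h=v(Q_h),\quad z_h=z(Q_h),\quad b_h=v_h+z_h+\epsilon_hz_1,\quad Q_{h+1}=\{x\in Q_h:x\le b_h\}.\tag{2}$$

The procedure selects $Q_\infty=\bigcap_hQ_h$, which is nonempty by compactness. The functions $v_h$ increase with $h$. A point of minimax regret in $Q_h$ remains in $Q_{h+1}$, so $z_{h+1}\le z_h$. Any point of $K$ lying below a point of $Q_h$ belongs to $Q_h$.

Efron [7] extended this procedure to closed bounded convex $S$-games and, at the price of some of its properties, to general decision problems. Nordbrock [14] gave sufficient conditions under which it retains eight properties of this kind, with examples showing that the conditions cannot be dropped. Lemmas 6 and 7 below belong to this line of work, and no novelty is claimed for the success of (2) on norm-compact problems.

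On weakly compact problems, however, (2) may eliminate nothing. In $G_0$ every strategy has maximum regret $1$, so $Q_\infty=G_0$. A different principle of selection is needed.

**4. A procedure for weakly compact problems.** We shall shrink a convex set transfinitely, keeping at each step only mixtures of midpoints of well separated pairs. The last nonempty set is small, but there is no reason for it to vary continuously with the problem. Its ordinal index, however, is a monotone function of the required separation, and is therefore locally constant outside a countable set. Averaging over the separation will give continuity. To prevent dominated strategies from affecting the result, we work with pairs of lower and upper bounds for risk functions.

The use of small slices to find invariant points comes from Namioka and Asplund [13]. Transfinite slicing was used by Lancien [9] to construct invariant norms.

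All problems in this section are weakly compact, and continuity in $K$ refers to $\rho$.

LEMMA 1. *For every $x\in K$ and $\gamma>0$ there is a firm point $w\le x+\gamma$.*

PROOF. Let $\gamma_k=2^{-k}\gamma$ and $x_0=x$. Choose $x_{k+1}\in K$ with

$$x_{k+1}\le x_k+\gamma_{k+1},\qquad \|x_k-x_{k+1}\|\ge\tfrac12\,g(x_k,\gamma_{k+1}).$$

The functions $x_k+\gamma_k$ decrease to some $w\in K$, and $w\le x+\gamma$. The nonnegative decreasing sequence $f_k=x_k+\gamma_k-w$ tends to zero weakly. By Mazur's theorem it has convex combinations of arbitrarily small norm. Each such combination bounds all later $f_k$ from above. Hence $x_k\to w$ in norm, and $g(x_k,\gamma_{k+1})\to0$.

Suppose $y\in K$ and $y\le w+\gamma_k$. Then $y\le x_k+4\gamma_{k+1}$, so $\frac34x_k+\frac14y\le x_k+\gamma_{k+1}$. It follows that $x_k-y\le4g(x_k,\gamma_{k+1})$. Therefore

$$g(w,\gamma_k)\le\|w-x_k\|+4g(x_k,\gamma_{k+1})\to0. \qquad ∎$$

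Let $N_r$ be the sum of the closure of $F(K)$ and the ball $\{x:\|x\|\le r\}$. This set is compact and convex. Since $K$ is weakly compact, the closure of the convex set $F(K)$ equals its norm closure.

Fix $\kappa=1/8$. For $0<\eta<\kappa$, let $E_\eta(K)\subset B(S)\times B(S)$ be the closed convex hull of the pairs

$$(w^\eta,w),\qquad w\in K,\quad g(w,\eta)\le\kappa-\eta .\tag{3}$$

It is compact, and may be empty. For $w$ as in (3), Lemma 1 gives a firm point between $w^\eta$ and $w+\eta$, and this point is within $\kappa$ of $w$. Consequently every $(l,u)\in E_\eta(K)$ satisfies

$$u\in K\cap N_\kappa,\qquad l\le u\le l+\kappa-\eta .\tag{4}$$

Say that $(l_1,u_1)$ and $(l_2,u_2)$, in this order, are *$\eta$-separated* if $\sup_s[l_1(s)-u_2(s)]\ge\eta$. Define a decreasing family of compact convex sets, indexed by the ordinals, beginning with

$$P^0_\eta(K)=\{(l,u)\in E_\eta(K):\ l\ge-1+\eta,\ \ u\le1-\eta\}.$$

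Let $P^{\alpha+1}_\eta(K)$ be the closed convex hull of the midpoints of $\eta$-separated members of $P^\alpha_\eta(K)$. At limit ordinals take intersections.

LEMMA 2. *If $P^0_\eta(K)$ is nonempty, there is a largest ordinal $\alpha=\alpha_K(\eta)$ for which $P^\alpha_\eta(K)$ is nonempty. For this ordinal, the function*

$$m^K_\eta(s)=\min\{u(s):(l,u)\in P^\alpha_\eta(K)\}$$

*has norm at most $1$ and belongs to $N_{2\kappa}$.*

PROOF. Suppose $P^\alpha_\eta$ is nonempty, and let $U$ be the set of its second coordinates. It is a compact convex subset of $K$, hence weakly compact. Take $\phi$ and $\beta$ from (D).

If two members are $\eta$-separated, then $\|u_1-u_2\|\ge\eta$ by (4), so $u_1$ and $u_2$ are not both in the slice. Their midpoint therefore satisfies $\phi\le\max_U\phi-\beta/2$. Since $\phi$ is pointwise continuous on $K$, this inequality holds for every second coordinate in $P^{\alpha+1}_\eta$. Thus $P^{\alpha+1}_\eta\ne P^\alpha_\eta$.

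The sets therefore become empty. By compactness, the first empty one does not have a limit index. So there is a last nonempty set.

No two members of the last set are $\eta$-separated. By (4), any two of them satisfy $u_1\le l_1+\kappa-\eta\le u_2+\kappa$. Hence $u-\kappa\le m^K_\eta\le u$ for each member $(l,u)$, and $m^K_\eta\in N_{2\kappa}$. The norm bound follows from $-1\le l\le u\le1$. ∎

LEMMA 3. *Let $\rho(K,L)\le\delta$, $\eta<\kappa$ and $0<\zeta\le\eta-2\delta$, where $\delta=0$ is allowed. If $P^0_\eta(K)$ is nonempty, then so is $P^0_\zeta(L)$, and*

$$\alpha_K(\eta)\le\alpha_L(\zeta).$$

*If these ordinals are equal, then $m^L_\zeta\le m^K_\eta+\delta$.*

PROOF. Say that $(l',u')$ *matches* $(l,u)$ if $l'\ge l-\delta$ and $u'\le u+\delta$. It suffices to show that, for every $\alpha$, each member of $P^\alpha_\eta(K)$ is matched by a member of $P^\alpha_\zeta(L)$. We use the fact that the pairs matched by members of a given compact convex set form a closed convex set.

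Take $w$ as in (3), and choose $w'\in L$ with $w'\le w+\delta$. If $y'\in L$ and $y'\le w'+\zeta$, there is a $y\in K$ with $y\le y'+\delta\le w+\eta$. Hence $y'\ge w^\eta-\delta$. Computing in $L$, we obtain

$$(w')^\zeta\ge w^\eta-\delta,\qquad g(w',\zeta)\le\kappa-\eta+2\delta\le\kappa-\zeta .$$

So each pair (3), and therefore each member of $E_\eta(K)$, is matched in $E_\zeta(L)$. A pair matching a member of $P^0_\eta(K)$ satisfies $l'\ge-1+\zeta$ and $u'\le1-\zeta$. This proves the assertion for $\alpha=0$.

Pairs that match two $\eta$-separated pairs are $\zeta$-separated, and their midpoint matches the midpoint of the originals. This gives the successor step.

At a limit ordinal, fix a member of $P^\alpha_\eta(K)$. Its matches in the earlier sets for $L$ form a decreasing family of nonempty compact sets. Any point of the intersection is a match in $P^\alpha_\zeta(L)$. ∎

Call $K$ *normalized* if $F(K)$ contains a point of norm less than $1$. Write such a point as a convex combination $\sum\lambda_iw_i$ of firm points. For all small $\eta$, the pair $\sum\lambda_i(w_i^\eta,w_i)$ belongs to $P^0_\eta(K)$. Hence

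$$\tau(K)=\sup\{\eta\in(0,\kappa):P^0_\eta(K)\ne\emptyset\}>0 .$$

By Lemma 3, $P^0_\eta(K)$ is nonempty throughout $(0,\tau(K))$. The same lemma gives $|\tau(K)-\tau(L)|\le2\rho(K,L)$ for normalized $K$ and $L$.

LEMMA 4. *For normalized $K$, the formula*

$$R(K)(s)=\frac1{\tau(K)}\int_0^{\tau(K)}m^K_\eta(s)\,d\eta$$

*defines a function of norm at most $1$ whose distance from $F(K)$ is at most $1/4$. The map $R$ is continuous on the normalized problems, for the norm of $B(S)$.*

PROOF. By Lemma 3 with $L=K$, the function $\alpha_K$ is nonincreasing. Given $\eta$, its values on $(0,\eta)$ have a least element, since they are ordinals. So $\alpha_K$ is constant on some interval $(\eta_0,\eta)$.

Call $\eta$ exceptional if $\alpha_K$ is not constant in any neighborhood of $\eta$. The intervals just found contain no exceptional point, so those attached to distinct exceptional points are disjoint. The exceptional points are therefore countable. Let $O$ be their complement in $(0,\tau(K))$, which is open.

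On each component of $O$ the ordinal is constant, and Lemma 3 shows that $m^K_\eta(s)$ is nondecreasing in $\eta$ there. Hence the integral exists and $\|R(K)\|\le1$. A point outside the compact convex set $N_{2\kappa}$ is strictly separated from it by a finite linear combination of evaluations. Since every $m^K_\eta$ lies in $N_{2\kappa}$, so does $R(K)$. This gives the distance bound.

To prove continuity, fix $K$ and $\gamma>0$. Choose disjoint compact intervals $I_1,\dots,I_n\subset O$ of total length greater than $\tau(K)-\gamma$. Let $\delta>0$ be so small that each $I_i$, lengthened by $2\delta$ at both ends, remains in $O$. Let $L$ be normalized, with $\rho(K,L)\le\delta$. Then $I_i\subset(0,\tau(L))$, and for $\eta\in I_i$ two applications of Lemma 3 give

$$\alpha_K(\eta+2\delta)\le\alpha_L(\eta)\le\alpha_K(\eta-2\delta).$$

The outer terms are equal, so all three are. Lemma 3 now gives

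$$m^K_{\eta-2\delta}-\delta\ \le\ m^L_\eta\ \le\ m^K_{\eta+2\delta}+\delta .\tag{5}$$

Translating an interval by $2\delta$ changes the integral of a function bounded by $1$ by at most $4\delta$. By (5), the integrals of $m^L_\eta(s)$ and $m^K_\eta(s)$ over $I_i$ differ by at most $5\delta$, for every $s$. The remaining parts of the two ranges of integration have lengths at most $\gamma$ and $\gamma+2\delta$. Thus

$$\|\tau(L)R(L)-\tau(K)R(K)\|\le2\gamma+(5n+2)\delta .$$

Let $\delta\to0$ and then $\gamma\to0$. Since $\tau$ is positive and continuous, $R$ is continuous at $K$. ∎

LEMMA 5. *One can assign to every weakly compact problem $K$ a point $c(K)$ in the norm closure of $F(K)$ so that*

(i) *$c$ is continuous;*

(ii) *$c(\lambda K+a)=\lambda c(K)+a$ for $\lambda>0$ and $a\in B(S)$;*

(iii) *$c(K\circ\sigma)=c(K)\circ\sigma$ for every surjection $\sigma:S'\to S$.*

PROOF. If $z(K)=0$, then $v(K)$ is a firm point of $K$, and we put $c(K)=v(K)$. Otherwise let $a_0=v(K)$ and $r_k=2^{1-k}z(K)$, and define

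$$K_k=(K-a_k)/r_k,\qquad a_{k+1}=a_k+r_kR(K_k).$$

The problem $K_k$ is normalized exactly when the distance from $a_k$ to $F(K)$ is less than $r_k$. For $k=0$ this follows from Lemma 1, applied to a point of minimax regret. If it holds for $k$, then Lemma 4 puts $a_{k+1}$ within $r_k/4<r_{k+1}$ of $F(K)$. So the recursion is well defined.

Since $\|a_{k+1}-a_k\|\le r_k$, the sequence converges to a point $c(K)$ of the norm closure of $F(K)$, and

$$\|c(K)-a_k\|\le2^{2-k}z(K).\tag{6}$$

Suppose $z(K)>0$. By (1), Lemma 4 and induction, each $K_k$ and each $a_k$ depends continuously on the problem at $K$. Then (6) shows that $c$ does too. If $z(K)=0$, continuity follows from (1) and the bound $\|c(L)-v(L)\|\le4z(L)$. This proves (i).

Replacing $K$ by $\lambda K+a$ leaves every $K_k$ unchanged, which gives (ii).

For (iii), the map $x\mapsto x\circ\sigma$ is a linear isometry. It preserves order, constants, suprema over states and pointwise infima. It is also a homeomorphism onto a closed subspace for the pointwise topologies. It therefore carries each object in the construction for $K$ onto the corresponding object for $K\circ\sigma$. ∎

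We now join this center to the procedure (2), in order to control regret and to obtain admissibility.

LEMMA 6. *For each $h$, the set $Q_h$ in (2) depends continuously on $K$.*

PROOF. Use primes for the objects belonging to $L$. Suppose that $\rho(K,L)$ and $\rho(Q_h,Q'_h)$ are at most $\delta>0$. By (1), $\|b_h-b'_h\|\le(3+2\epsilon_h)\delta$. Put $\Delta=(4+2\epsilon_h)\delta$.

Given $x\in Q_{h+1}$, choose $x'\in Q'_h$ with $x'\le x+\delta\le b'_h+\Delta$. Choose also $a'\in Q'_h$ with $a'\le v'_h+z'_h=b'_h-\epsilon_hz'_1$. Let

$$\lambda=\frac{\Delta}{\Delta+\epsilon_hz'_1},\qquad y=(1-\lambda)x'+\lambda a' .$$

Then $y\le b'_h$, so $y\in Q'_{h+1}$. Since $a'-x'\le z'_h\le z'_1$, we have $y\le x+\delta+\Delta/\epsilon_h$. By symmetry, $\rho(Q_{h+1},Q'_{h+1})\le\delta+\Delta/\epsilon_h$. The lemma follows by induction. ∎

LEMMA 7. *If $K$ is essentially finite, then $z_h\to0$, and $Q_\infty$ is a single admissible point.*

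PROOF. Suppose that $z_h\to z_*>0$. We claim that there are an index $h$ and points $f_1,\dots,f_n\in Q_\infty$ with

$$\min_if_i\le v_h+z_*/2 .\tag{7}$$

If not, the sets $\{s:f(s)>v_h(s)+z_*/2\}$, for $f\in Q_\infty$ and $h\ge1$, have the finite intersection property. Take an ultrafilter on $S$ containing them. The limit $\omega$ along this ultrafilter is a continuous linear functional on $B(S)$. With $\ell=\sup_h\omega(v_h)$, we have

$$\omega(f)\ge\ell+z_*/2\qquad\text{for all }f\in Q_\infty .\tag{8}$$

Fix $h$ and a polytope $\Pi\subset K$ with $\rho(K,\Pi)\le1/h$. For each state $s$, choose $y_s\in Q_h$ with $y_s(s)=v_h(s)$, and $f_s\in\Pi$ with $f_s\le y_s+1/h$. Along the ultrafilter, $y_s$ converges pointwise to some $y^{(h)}\in Q_h$, and $f_s$ converges in norm to some $f^{(h)}\in\Pi$. Hence

$$f^{(h)}\le y^{(h)}+1/h,\qquad \omega(f^{(h)})=\lim f_s(s)\le\ell+1/h .$$

Let $(f,y)$ be a weak cluster point of the pairs $(f^{(h)},y^{(h)})$. Then $y\in Q_\infty$ and $f\le y$, so $f\in Q_\infty$. But $\omega(f)\le\ell$, contrary to (8). This proves (7).

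The average of $f_1,\dots,f_n$ belongs to every $Q_k$. For $k\ge h$, its regret is bounded by (2) and (7), and we obtain

$$z_k\le(1-1/n)(z_k+\epsilon_kz_1)+z_*/(2n).$$

In the limit $z_*\le z_*-z_*/(2n)$, which is impossible. So $z_h\to0$.

The diameter of $Q_{h+1}$ is at most $z_h+\epsilon_hz_1$, so $Q_\infty$ is a single point. Any point of $K$ below it also belongs to $Q_\infty$, so it is admissible. ∎

LEMMA 8. *If $K$ is not essentially finite, it contains a guessing game.*

PROOF. Let $0<\gamma<\chi(K)$. Choose $x_1,x_2,\dots\in K$ so that no convex combination of $x_1,\dots,x_{j-1}$ lies below $x_j+\gamma$. Separation in the pointwise topology gives finitely supported priors $\xi_j$ with

$$\xi_j(x_j)\le\xi_j(x_i)-\gamma\qquad(i<j).\tag{9}$$

Pass to a subsequence on which $x_i$ converges weakly to some $x$. Let $\xi$ be a weak* cluster point of the corresponding $\xi_j$. We can then choose a further subsequence, one term at a time, so that for $i<j$ the three numbers

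$$|\xi(x_j-x)|,\qquad|\xi_i(x_j-x)|,\qquad|(\xi_j-\xi)(x_i-x)|$$

are less than $2^{-j}$. Thus $\xi_j(x_i-x)\to0$ as $\min(i,j)\to\infty$ with $i\ne j$. By (9), $\limsup_j\xi_j(x_j-x)\le-\gamma$. Along a last subsequence these diagonal terms converge to a negative limit. ∎

To obtain Property 6, we treat all priors as states. Let $\hat S$ be the set of positive linear functionals of norm $1$ on $B(S)$, and put $\hat x(\xi)=\xi(x)$. The map $x\mapsto\hat x$ is a linear isometry into $B(\hat S)$ which preserves constants and preserves order in both directions. So the image $\hat K$ is a weakly compact problem, and $\rho(\hat K,\hat L)=\rho(K,L)$. Let $\hat c(K)$ be the point of $K$ whose image is $c(\hat K)$.

Our procedure is the following. If $\chi(K)=0$, let $q(K)$ be the point of $Q_\infty$. Otherwise write

$$1+z(K)/\chi(K)=h+t,$$

where $h\ge2$ is an integer and $0\le t<1$, and put

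$$q(K)=(1-t)\,\hat c(Q_h)+t\,\hat c(Q_{h+1}).\tag{10}$$

THEOREM 2. *On the class of all weakly compact problems, $q$ is a determinate procedure with Properties 1, 2, 4, 5, 6, 7, 8 and 8′. Moreover:*

(a) *The point $q(K)$ is a uniform limit of mixtures of admissible points, and its maximum regret is at most $(1+\epsilon_1)z(K)$. In particular, if $x\in K$ and $x\le q(K)-\beta$ for a number $\beta$, then $\beta\le\epsilon_1z(K)$.*

(b) *If $K$ is essentially finite, and in particular if it is norm-compact or contains no guessing game, then $q(K)$ is admissible and is the iterated minimax regret choice.*

PROOF. Properties 1 and 4 are clear. Property 5 follows from Lemma 5(ii), because the ratio $z/\chi$ is unchanged when $K$ is replaced by $\lambda K+a$. Part (b) follows from Lemmas 7 and 8. For (a), note that $q(K)\in Q_2$, and that admissible points of any $Q_h$ are admissible in $K$.

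We prove Properties 2 and 6 together. In each case there is an affine bijection $T:K\to L$, given by relabeling or restriction, under which the closed convex hulls of the columns correspond. Call this common hull $\Omega$. Then $T$ preserves

$$p(x,y)=\sup_s[x(s)-y(s)]=\max_{\omega\in\Omega}[\omega(x)-\omega(y)].$$

The maximum regret of $x$ in $Q_h$ is $\sup_{y\in Q_h}p(x,y)$. Hence the $Q_h$, the $z_h$ and $\chi$ are determined by $p$ and the convex structure, and $T$ preserves them.

The set $\hat S$ is the weak* closed convex hull of the evaluations, and is weak* compact. So the columns of $\hat K$ are exactly the members of $\Omega$, and likewise for $\hat L$. Thus $\hat K$ and $\hat L$ are obtained from one weakly compact problem on $\Omega$ by composition with surjections. By Lemma 5(iii), $\hat c(L)=T\hat c(K)$. The same argument applies to each $Q_h$ and its image, so $q(L)=Tq(K)$.

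It remains to prove Property 8′. If $\chi(K)>0$, it follows from (1), (10) and Lemmas 5 and 6.

Suppose $\chi(K)=0<z(K)$, and fix $h$. For every $L$ near $K$, either $\chi(L)=0$ or $z(L)/\chi(L)\ge h$. In both cases $q(L)\in Q_{h+1}(L)$, so $v_h(L)\le q(L)\le b_h(L)$. The same bounds hold for $K$. By Lemma 6 and (1),

$$\limsup_{L\to K}\|q(L)-q(K)\|\le z_h(K)+\epsilon_hz(K).$$

The right side tends to zero as $h\to\infty$, by Lemma 7. If $z(K)=0$, the same estimate holds with $h=1$, and its right side is zero. ∎

Since $\epsilon_1$ is at our disposal, the tolerance in (a) can be made as small as desired. Theorem 1(b) shows that it cannot be made zero.

**5. Decision procedures for statistical experiments.** Let $\mathcal E=\{p_\theta:\theta\in\Theta\}$ be a family of probability densities with respect to a probability measure $\mu$. Take a nonempty set $S\subset\Theta$, a finite set $A$ of actions, and a bounded loss function $W$ on $A\times S$. A decision function is a family of measurable functions $\phi_a\ge0$ with $\sum_a\phi_a=1$. Its risk function is

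$$\theta\mapsto\sum_{a\in A}W(a,\theta)\int\phi_a\,p_\theta\,d\mu .\tag{11}$$

Let $\mathcal D(\mathcal E)$ be the class of all problems which, for some $S$, $A$ and $W$, consist of functions of the form (11). By weak* compactness, the set of all the functions (11) is such a problem. The class also includes the problems in which side conditions, such as a bound on the size of a test, restrict the decision functions. The necessity parts of the next theorem use problems with side conditions.

THEOREM 3. (a) *There is a procedure on $\mathcal D(\mathcal E)$ with Properties 1 through 8 if and only if $\mathcal E$ is totally bounded in $L^1(\mu)$. If it is not, every determinate procedure with Properties 1, 2 and 8 makes a uniformly dominated choice in some problem.*

(b) *There is a determinate procedure on $\mathcal D(\mathcal E)$ with all the properties other than Property 3 if and only if $\mathcal E$ is uniformly integrable. If it is, the procedure can also be given the guarantees of Theorem 2. If it is not, no determinate procedure has Properties 1 and 2.*

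PROOF. The operator $\phi\mapsto(\int\phi\,p_\theta\,d\mu)_{\theta\in S}$ from $L^\infty(\mu)$ to $B(S)$ is the adjoint of the operator from $\ell_1(S)$ to $L^1(\mu)$ which sends $e_\theta$ to $p_\theta$.

If $\mathcal E$ is uniformly integrable, the latter operator is weakly compact, by the Dunford–Pettis and Krein theorems. By Gantmacher's theorem, so is its adjoint. By (11), every problem of $\mathcal D(\mathcal E)$ is then weakly compact. If $\mathcal E$ is totally bounded, the theorems of Mazur and Schauder show in the same way that every problem is norm-compact. Theorem 2 gives both existence statements.

Suppose $\mathcal E$ is not uniformly integrable. By the Kadec–Pełczyński theorem, a bounded subset of $L^1(\mu)$ which is not uniformly integrable contains a sequence equivalent to the unit vector basis of $\ell_1$. Take such a sequence $p_1,p_2,\dots$ in $\mathcal E$, and let $S$ be the corresponding set of parameters. By the Hahn–Banach theorem, there is a constant $M$ such that every bounded sequence $x$ has the form

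$$x(j)=\int\phi\,p_j\,d\mu,\qquad\|\phi\|_\infty\le M\|x\|.\tag{12}$$

Take two actions, with losses $1$ and $0$. For small $\lambda$, the decision function which takes the first action with probability $\frac12+\lambda\phi$ has risk $\frac12+\lambda x$. So, for some $\lambda>0$, the class contains a copy of $\frac12+\lambda H$ and all the problems $\frac12+\lambda G_\delta$. Theorem 1 now completes (b), and proves the negative assertions of (a) in this case.

Finally, suppose $\mathcal E$ is uniformly integrable but not totally bounded. It then contains a sequence $p_j$ which converges weakly to a density $p$, with $\|p_j-p\|_1$ bounded away from zero. By the Bessaga–Pełczyński selection principle, we may assume that $\{p_j-p\}$ is a basic sequence. Its coordinate functionals are uniformly bounded, and extend to uniformly bounded $\psi_i\in L^\infty(\mu)$. Put $\phi_i=\psi_i-\int\psi_i\,p\,d\mu$. Then $\int\phi_i\,p_j\,d\mu=1_{\{i=j\}}$.

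For a fixed small $\lambda>0$, all the functions

$$\tfrac12-\lambda\Big(\sum_i\pi_i\phi_i+\delta\pi_1\Big),\qquad \pi_i\ge0,\quad\sum_i\pi_i\le1,\quad0\le\delta\le1,$$

take values in $[0,1]$. With the same two actions, their risk functions form the problems $\frac12+\lambda G_\delta$. Parts (a) and (b) of Theorem 1 finish the proof. ∎

All three cases occur in familiar models. A normal mean confined to a bounded interval, with known variance, gives a totally bounded experiment. A sample of fixed size from an unknown density on $[0,1]$, assumed only to be bounded by $2$, gives one which is uniformly integrable but not totally bounded. An unrestricted normal mean gives one which is not uniformly integrable.

## APPENDIX—A CENTER FOR WEAKLY COMPACT CONVEX SETS

Brodskii and Milman [4] constructed an invariant center for weakly compact convex sets with normal structure, a condition which $G_0$ fails. The theorem of Ryll-Nardzewski [15], [13] gives an invariant point in each weakly compact convex set, but does not relate the points obtained for different sets. Michael's theorem [11] gives a continuous selection, but not an invariant one. To our knowledge, the following combination is new.

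THEOREM A. *One can assign to every nonempty weakly compact convex subset $C$ of every real Banach space a point $o(C)\in C$ so that*

(i) *$o(C')=T\,o(C)$ whenever $T$ is an affine isometry of $C$ onto another such set $C'$, in the same or a different space;*

(ii) *$\|o(C_j)-o(C)\|\to0$ whenever $C_j\to C$ in Hausdorff distance.*

PROOF. For $C\subset X$, let $S$ be the unit ball of $X^*$, and let $J:X\to B(S)$ be the evaluation map, which is a linear isometry. Then $JC$ is a weakly compact problem. Put $o(C)=J^{-1}q(JC)$. Property 8′ gives (ii).

By Property 5, $o$ commutes with translations. In proving (i) we may therefore assume that $0\in C$ and $T0=0$. The linear span of $C$ is $\bigcup_{t>0}t(C-C)$, so $T$ extends to a linear isometry of this span onto the span of $C'$. By the Hahn–Banach theorem, the columns of $JC$ are exactly the restrictions to $C$ of the linear functionals of norm at most $1$ on its span. The same holds for $C'$, so the columns of the two problems correspond under $T$.

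Delete repeated columns from both problems, as Property 6 permits. The resulting problems differ only by a relabeling of states, and Property 2 gives (i). ∎
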